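# Minimax and Adaptive Estimation of Cross-Covariance Surfaces of Spatially Correlated Functional Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies uniform estimation of the cross-covariance surface between curves at a given spatial separation, when each curve is measured with noise at two or more random times. For surfaces of smoothness $\beta>1$, we show that the minimax rate is determined by two spectral moments of the spatial correlation matrix $R$, namely $\operatorname{tr}R^2$ and $\operatorname{tr}R^{2/(\beta+2)}$. The first is the cost of correlation. The second controls the two-dimensional smoothing error and is largest for independent curves, so correlation can improve the rate by a power of the sample size. Our estimator gives each spatial eigenvector its own temporal bandwidth. Its error bound holds for arbitrary locations and requires no decay of the correlation. We prove matching lower bounds, logarithms included, for every $R$ at separation zero and for stationary fields on a grid at general separations. On a grid, one data-driven estimator attains the rate without knowing the smoothness or the spectrum, provided that the spectrum is regular and radially decreasing.

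## 1 Introduction

Many functional data sets consist of curves recorded at spatial locations, each at a few irregular times. Their second-order structure is described by the surfaces $G_\Delta(s,t)=\operatorname{Cov}(X_{x+\Delta}(s),X_x(t))$, from which principal components and spatial correlations are computed.

Liu, Ray and Hooker (2014) extended the method of Yao, Müller and Wang (2005) to this setting. They estimate $G_\Delta$ by smoothing products from the $M$ pairs of locations separated by $\Delta$. Under two covariance summability conditions, their Theorem 1\* bounds the uniform error by $O_p(M^{-1/2}h^{-2})$. For the permitted bandwidths $h$, this is at best $M^{-1/4}$.

Sharper results exist for $N$ independent curves with $m$ observations each. Li and Hsing (2010), Zhang and Wang (2016) and Zhou, Wei and Yao (2025) obtained uniform rates from sparse to dense designs. For bounded $m$ and twice differentiable surfaces the rate is $(\log N/N)^{1/3}$. Yan and Yao (2026) proved that the two-dimensional rate is minimax in $L^2$, whereas tensor-product smoothness gives one-dimensional rates (Cai and Yuan, 2010). Berger and Holzmann (2024) found the uniform minimax rate for synchronous designs.

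For dependent curves, Hörmann and Kokoszka (2013) studied consistency under full observation, and Rubín and Panaretos (2020) treated sparse time series. Zhang and Li (2022) derived $L^2$ rates under mixing, in which pooling nearby locations reduces the sampling error. The closest work is Hu and Dette (2026). For balanced designs, their Theorem 3.5 gives a uniform bound of the form

$$
h^\beta+\Big\{\frac{\log(1/h)}{N}\Big(\Theta_2+\frac1{mh}+\frac1{m^2h^2}\Big)\Big\}^{1/2}+\frac{\Theta_1\log(1/h)}{Nh^2}. \tag{1.1}
$$

Here $\Theta_1$ and $\Theta_2$ are the maximal row sums of a correlation envelope and of its entrywise square. Dependence can only increase (1.1).

In this paper we determine the optimal rate. It can be polynomially smaller than (1.1), and also polynomially smaller than the minimax rate for independent curves. The reason is that a spatial contrast with small variance carries little smoothing bias, so it can be smoothed heavily in time. Trading resolution in one variable against another is the idea behind sparse grids (Smolyak, 1963). Our contributions are the optimal trade for an arbitrary spatial spectrum, a proof that no estimator does better, and a way to learn the trade from the data.

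Section 2 gives the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Correlated Functional Data Model

### 2.1 Data Generating Process

At distinct locations $x_1,\dots,x_N\in\mathbb R^d$ we observe

$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad j=1,\dots,m,\quad m\ge2,$$

where $EX_i=\mu$. List the ordered pairs with $x_{i(a)}-x_{i'(a)}=\Delta$ as $a=1,\dots,M$. Put $U_a=X_{i(a)}-\mu$ and $V_a=X_{i'(a)}-\mu$. The target is

$$G_\Delta(s,t)=M^{-1}E\{U(s)^TV(t)\},\qquad s,t\in[0,1].$$

Under stationarity this is the surface of Section 1.

Let $\|\cdot\|_\beta$ be the Hölder norm. It bounds all derivatives of total order at most $\lceil\beta\rceil-1$, and the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Fix an integer $p\ge1$ and $\beta_0>1$, and let $\beta\in[\beta_0,p+1]$. We assume the following.

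**(A1)** The times are i.i.d. with a density $f_T$ bounded above and away from zero on $[0,1]$. The errors are i.i.d. and centered. Times, errors and curves are independent, and $\mu$ is bounded.

**(A2)** The curves $X_i-\mu$ are continuous, and $X_i(t)-\mu(t)=\sum_l c_{il}(t)\eta_l$ in mean square. The $c_{il}$ are deterministic and the $\eta_l$ are independent with mean zero and variance one. For every $r$, $\sup_lE|\eta_l|^r+E|\epsilon_{11}|^r\le C_r$.

**(A3)** There is an $M\times M$ correlation matrix $R$ such that
$$\|\operatorname{Cov}(u^TZ(\cdot),u^TZ'(\cdot))\|_\beta\le L\,u^TRu\quad\text{for all }u\in\mathbb R^M,\ Z,Z'\in\{U,V\}.$$

Every Gaussian field with continuous curves has the representation in (A2). The mean and $f_T$ are unknown and need not be smooth. Constants $c,C$ may depend on $d,p,\beta_0,L$ and the bounds in (A1)–(A2). They do not depend on $N$, $M$, $m$, $R$ or the locations.

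### 2.2 Stationary Fields and the Matérn Class

Suppose that

$$\operatorname{Cov}(X_x(s),X_y(t))=\int e^{\mathrm i\omega\cdot(x-y)}F_\omega(s,t)\,\Phi(d\omega),\qquad\|F_\omega\|_\beta\le L, \tag{2.1}$$

for a symmetric probability measure $\Phi$. Let $\rho$ be its Fourier transform. The norm in (A3) is then at most $L\int|\sum_au_ae^{\mathrm i\omega\cdot x_{i(a)}}|^2d\Phi$. Hence (A3) holds with $R_{ab}=\rho(x_{i(a)}-x_{i(b)})$.

The model of Liu, Ray and Hooker has covariance $\sum_k\rho_k(x-y)G^{(k)}(s,t)$, where $G^{(k)}$ is the covariance of the $k$th component. If $L=\sum_k\|G^{(k)}\|_\beta$ is finite, it satisfies (2.1) with $\rho=\sum_k\|G^{(k)}\|_\beta\,\rho_k/L$. This holds for any correlation functions $\rho_k$, separable or not.

By the *grid setting* we mean (2.1) with locations $\{1,\dots,n\}^d$, $n\ge2$, and $\Delta\in\mathbb Z^d$, $|\Delta|\le n/2$. Then $M\asymp N=n^d$. Frequencies lie on the torus $[-\pi,\pi]^d$, the measure $d\omega$ has total mass one, and $|\cdot|$ is the maximum norm, taken on the torus for frequencies.

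We call a density $f$ of $\Phi$ *regular* if there are an even $g\le f$ and a fixed constant $A$ such that, for all $\omega,\omega'$,

$$g(\omega)\le A(1+n|\omega-\omega'|)^Ag(\omega'),\qquad N\int_{|z-\omega|\le1/n}f(z)\,dz\le Ag(\omega). \tag{2.2}$$

Thus $g$ is $f$ seen at resolution $1/n$. Integrating the second inequality gives $c\le\int g\le1$. We call $f$ *decreasing* if, in addition, $g(\omega)\le Ag(\omega')$ whenever $|\omega'|\le|\omega|$. Constants in statements about regular spectra may depend on $A$.

Two families are regular and decreasing. The Matérn correlation with fixed smoothness $\nu$, bounded anisotropy and range $1\le\zeta\le n$ has $g=f\asymp\zeta^d(1+\zeta|\omega|)^{-2\nu-d}$. A long-memory spectrum $f\asymp|\omega|^{\alpha-d}$, $0<\alpha<d$, has $g\asymp(|\omega|+1/n)^{\alpha-d}$.

## 3 Methodology

### 3.1 Cross-Covariance Surface

Write $\Lambda=\log(Mm)$ and $q=2/(\beta+2)$, and define

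$$\mathcal S=M^{-1}\operatorname{tr}R^2,\qquad\mathcal A=M^{-1}\operatorname{tr}R^q.$$

Let $K_\beta$ be the smallest integer with $2^{K_\beta}\ge(Mm/\Lambda)^{1/(2\beta+1)}$.

For a dyadic interval $I$ of length $2^{-k}$, let $b_I(t)=1_I(t)(1,z,\dots,z^p)^T$, where $z\in[0,1]$ is the rescaled position of $t$ in $I$. Let $\widehat\Gamma_I$ be the average of $2^kb_I(T_{ij})b_I(T_{ij})^T$ over all observations at paired locations. For $s\in I$ put

$$\widehat W_k(s,u)=2^kb_I(s)^T\widehat\Gamma_I^{-1}b_I(u),$$

using a generalized inverse if necessary. For two locations $i,i'$, let $\widehat C^k_{ii'}(s,t)$ be the average of

$$\widehat W_k(s,T_{ij})\widehat W_k(t,T_{i'j'})Y_{ij}Y_{i'j'}$$

over all $j,j'$ with $(i,j)\ne(i',j')$. For $i=i'$ this is the usual off-diagonal projection estimator; see Yan and Yao (2026).

Let $H=I_M-\mathbf 1\mathbf 1^T/M$. An *allocation* is a family $\mathbf P=(P_0,\dots,P_K)$, $K\le K_{\beta_0}$, of orthogonal projections with sum $H$. Some of them may be zero. Its estimator is

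$$\widehat G_{\mathbf P}=\frac1M\sum_{k=0}^K\sum_{a,b=1}^M(P_k)_{ab}\,\widehat C^k_{i(a)i'(b)}. \tag{3.1}$$

Since $P_k\mathbf 1=0$, the mean cancels. As in Berger and Holzmann (2024), it need not be estimated.

When $R$ is given, set $\gamma=\{\Lambda/(Mm^2\mathcal A)\}^{1/(2\beta+2)}$ and

$$k(\lambda)=K_\beta\wedge\min\{k\ge0:2^{-k}\le\gamma\lambda^{-1/(\beta+2)}\},\qquad k(0)=0. \tag{3.2}$$

Take an orthonormal eigenbasis of $HRH$ on $\mathbf 1^\perp$. For $k\le K_\beta$, let $P_k$ project onto the eigenvectors whose eigenvalues satisfy $k(\lambda)=k$. We call the resulting estimator $\widehat G$.

### 3.2 Model Selection

In the grid setting, neither $R$ nor $\beta$ is needed. The locations $x_{i(a)}$ fill a box. Halve every side $l$ times, as evenly as possible, and discard empty cells. Do this for $l=0,\dots,J$, where $J=\lceil\log_2n\rceil$.

Let $\Pi_l$ project onto the vectors orthogonal to $\mathbf 1$ that, on each cell, are polynomials of degree less than $p'=d(p+1)$ in each coordinate. These projections increase to $\Pi_J=H$. Put $\Pi_{-1}=0$ and $D_l=\Pi_l-\Pi_{l-1}$.

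A *profile* $\mathbf k$ is a sequence of integers $K_{\beta_0}\ge k_0\ge\dots\ge k_J\ge0$. Let $\widehat G_{\mathbf k}$ be (3.1) with $K=k_0$ and $P_k=\sum_{l:k_l=k}D_l$. Put

$$v(\mathbf k)=\Big(\frac{2^{k_0}\Lambda}{Mm}\Big)^{1/2}+\frac{1}{Mm}\Big(\Lambda\sum_l2^{ld}4^{k_l}\Big)^{1/2}.$$

We select a profile by the method of Goldenshluger and Lepski (2011). For a constant $\kappa\ge1$, let

$$\widehat b(\mathbf k)=\max_{\mathbf k'}\big\{\|\widehat G_{\mathbf k\wedge\mathbf k'}-\widehat G_{\mathbf k'}\|_\infty-2\kappa v(\mathbf k')\big\}_+ .$$

Let $\widehat{\mathbf k}$ minimize $\widehat b(\mathbf k)+2\kappa v(\mathbf k)$, and set $\widehat G^{\rm ad}=\widehat G_{\widehat{\mathbf k}}$.

## 4 Asymptotic Properties of Estimates

Define

$$\varepsilon(\mathcal S,\mathcal A)=\Big(\frac{\mathcal S}M\Big)^{1/2}+\Big(\frac\Lambda{Mm}\Big)^{\beta/(2\beta+1)}+\Big(\frac{\mathcal A^{1+2/\beta}\Lambda}{Mm^2}\Big)^{\beta/(2\beta+2)}.$$

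We denote the three terms by $\varepsilon_0,\varepsilon_1,\varepsilon_2$.

**Theorem 1.** *Assume (A1)–(A3). For every $r\ge1$ there is $C$ such that, for all $z\ge1$,*
$$P\{\|\widehat G-G_\Delta\|_\infty>z\,\varepsilon(\mathcal S,\mathcal A)\}\le Cz^{-r}+C/(Mm).$$

Jensen's inequality gives $\mathcal A\le1\le\mathcal S$, with equality only for $R=I_M$. Correlation therefore increases the first term and decreases the third.

**Theorem 2.** *Let $\mu=0$, let the times be uniform, and let the errors be standard normal. In each of the following cases there is $c>0$, which may also depend on $\beta$, such that*
$$\inf_{\check G}\sup P\{\|\check G-G_\Delta\|_\infty\ge c\,\varepsilon^*\}\ge c,$$
*where the infimum is over all estimators based on all the data.*

*(a) The separation is $\Delta=0$, $R$ is any $N\times N$ correlation matrix, the supremum is over Gaussian fields satisfying (A3), and $\varepsilon^*=\varepsilon(\mathcal S,\mathcal A)$.*

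*(b) In the grid setting, $f$ is regular, the supremum is over stationary Gaussian fields satisfying (2.1), and $\varepsilon^*=\varepsilon(\int g^2,\int g^q)$. In this case $\mathcal S\le C\int g^2$ and $\mathcal A\le C\int g^q$.*

*Thus $\varepsilon^*$ is the minimax rate in both cases, and $\widehat G$ attains it.*

For the adaptive result, let $O_0=\{n|\omega|\le\pi\}$ and $O_l=\{2^{l-1}\pi<n|\omega|\le2^l\pi\}$ for $1\le l\le J$. Put $w_l=2^{ld}/N$ and

$$\mathcal A^\circ=\sum_{l=0}^Jw_l^{1-q}\Phi(O_l)^q.$$

Hölder's inequality gives $\mathcal A^\circ\le C$ for every $\Phi$.

**Theorem 3.** *In the grid setting, assume (A1)–(A2). For every $r\ge1$ there is $C$ such that, for all $\Phi$, all $\beta\in[\beta_0,p+1]$ and all $\kappa\ge1$,*
$$P\{\|\widehat G^{\rm ad}-G_\Delta\|_\infty>C\kappa\,\varepsilon(\mathcal S,\mathcal A^\circ)\}\le C\kappa^{-r}+C/(Mm).$$
*If $f$ is regular and decreasing, then $\mathcal A^\circ\le C\int g^q$. Hence, at any fixed confidence level and for large $Mm$, a sufficiently large constant $\kappa$ gives the minimax rate with no logarithmic loss.*

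We now evaluate the rate for the examples of Section 2.2. For the Matérn class, integration gives $\int g^2\asymp\zeta^d$ and

$$
\Big(\int g^q\Big)^{1+2/\beta}\asymp
\begin{cases}\zeta^{-4\nu/\beta},&\nu<d\beta/4,\\
\zeta^{-d}\log^{1+2/\beta}(e\zeta),&\nu=d\beta/4,\\
\zeta^{-d},&\nu>d\beta/4.\end{cases}
$$

Take $\beta=2$ and bounded $m$, with the planar exponential correlation ($d=2$, $\nu=1/2$) simulated by Liu, Ray and Hooker. The minimax rate is

$$\frac{\zeta}{\sqrt N}+\Big(\frac{\log N}N\Big)^{2/5}+\Big(\frac{\log N}{N\zeta}\Big)^{1/3}.$$

For fixed $\zeta$ this is $(\log N/N)^{1/3}$. For $\zeta=N^{1/8}$ it is $N^{-3/8}$ up to a logarithm. In comparison, (1.1) is at best $N^{-1/3}$ and Theorem 1\* gives at best $N^{-1/4}$.

The gain does not require neighboring curves to be similar. Multiplying the Matérn correlation by $\cos(\omega_0\cdot x)$ preserves regularity and the orders of both moments. It therefore preserves the minimax rate.

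For long memory, again with $\beta=2$ and bounded $m$, the minimax rate is

$$(\log N/N)^{1/3}+N^{-\alpha/d}.$$

So the rate for independent curves survives exactly when $\alpha\ge d/3$, far beyond summable correlation. With $\Theta_1\asymp N^{1-\alpha/d}$, the bound (1.1) is at least of order $N^{-\alpha/(2d)}$.

## 5 Conclusion

Two spectral moments determine the uniform minimax rate for the cross-covariance surface, from sparse to dense sampling and from independence to long memory. For regular decreasing spectra, the optimal bandwidths can be selected from the data.

Our assumptions are not nested with earlier ones. We drop the summability conditions of Liu, Ray and Hooker, but require a linear field with all moments. Condition (A3) concerns the smoothness of every spatial contrast, whereas Hu and Dette impose smoothness only near the target separation. The lower bounds place no restriction on rank, and Theorem 2(a) allows nonstationary fields. We leave open whether optimal adaptation is possible without a shape restriction on the spectrum.

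# Appendix

## A Proof of Theorem 1

For a symmetric matrix $P$, write

$$F_P(s,t)=M^{-1}E\{U(s)^TPV(t)\},\qquad E_P(s,t)=M^{-1}U(s)^TPV(t)-F_P(s,t).$$

If $P$ is a projection, summing (A3) over an orthonormal basis of its range gives

$$\|F_P\|_\beta\le L\operatorname{tr}(PR)/M. \tag{A.1}$$

Note that $\varepsilon_0=\|R\|_F/M$, where $\|\cdot\|_F$ is the Frobenius norm. Taking $P=I_M-H$ in (A.1) therefore gives $\|F_H-G_\Delta\|_\infty\le L\varepsilon_0$.

**Lemma 1.** *For every $r$, the $L^r$ norms of $\|u^TU\|_\infty$ and $\|u^TV\|_\infty$ are at most $C(u^TRu)^{1/2}$. For every increasing chain of projections $\Pi_l$, the $L^r$ norm of $\max_l\|E_{\Pi_l}\|_{1/4}$ is at most $C\varepsilon_0$.*

*Proof.* We may take $r>12$. Whittle's (1960) inequalities give $\|a^T\eta\|_{L^r}\le C\|a\|_2$ and $\|\eta^TQ\eta-E\eta^TQ\eta\|_{L^r}\le C\|Q\|_F$. They extend to infinite sums by taking limits.

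By (A3), $\operatorname{Cov}U(s)\preceq LR$ and $\operatorname{Cov}\{U(s)-U(s')\}\preceq2L|s-s'|R$, and likewise for $V$. The moment form of Kolmogorov's continuity theorem now gives the first claim.

If $B_1B_1^T\preceq aR$ and $B_2B_2^T\preceq bR$, then
$$\|B_1^TPB_2\|_F^2\le ab\operatorname{tr}(PRPR)\le ab\|PR\|_F^2.$$
Hence $\|E_P(s,t)\|_{L^r}\le C\|PR\|_F/M$. An increment of length $\delta$ in $s$ or $t$ obeys the same bound with an extra factor $\delta^{1/2}$.

Add the zero projection to the chain, and place $\Pi_l$ at $\theta_l=\|\Pi_lR\|_F^2/\|R\|_F^2\in[0,1]$. Projections with equal $\theta_l$ give almost surely equal processes, so keep only one of them. Interpolate linearly to obtain $\Pi(\theta)$, constant after the last point. The increments of the chain are orthogonal, so

$$\|\{\Pi(\theta)-\Pi(\theta')\}R\|_F^2\le|\theta-\theta'|\,\|R\|_F^2.$$

Thus $E_{\Pi(\theta)}(s,t)/\varepsilon_0$ is bounded and $1/2$-Hölder in $L^r$ on $[0,1]^3$. Kolmogorov's theorem applies because $1/4<1/2-3/r$. ∎

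Define $W_k$ like $\widehat W_k$, but with $\Gamma_I=2^k\int b_Ib_I^Tf_T$. The eigenvalues of $\Gamma_I$ lie in $[c,C]$. So $|W_k(s,u)|\le C2^k$, and $W_k(s,\cdot)$ is supported on the interval containing $s$.

The operator $S_k\varphi(s)=\int W_k(s,u)\varphi(u)f_T(u)\,du$ is bounded in the supremum norm and reproduces polynomials of degree $p$. Let $S_k^{(2)}$ apply it in both arguments. Taylor expansion on each dyadic square gives

$$\|S_k^{(2)}F-F\|_\infty\le C2^{-kb}\|F\|_b,\qquad b\in\{1/4,\beta\}. \tag{A.2}$$

Put $\bar G_{\mathbf P}=\sum_kS_k^{(2)}F_{P_k}$. By (A.1) and (A.2),

$$\|\bar G_{\mathbf P}-G_\Delta\|_\infty\le L\varepsilon_0+\frac CM\sum_k2^{-k\beta}\operatorname{tr}(P_kR). \tag{A.3}$$

Next we bound the random error. Let $\sigma_k=(2^k\Lambda/(Mm))^{1/2}$. Choose $r_0>4$ with $2/r_0+3/(4\beta_0+2)<1/2$, and put $\tau=(Mm)^{1/r_0}$. For $K\le K_{\beta_0}$,

$$\sum_{k\le K}\sigma_k\le C\sigma_K\le C,\qquad\frac{\tau^24^K\Lambda^2}{Mm}\le C\sigma_K. \tag{A.4}$$

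For a vector $Z$ of $M$ functions, let $|Z|_*=(M^{-1}\sum_a\|Z_a\|_\infty^{r_0})^{1/r_0}$. Then $\max_a\|Z_a\|_\infty\le\tau|Z|_*$. Define $y_i=1+\|X_i-\mu\|_\infty$ and

$$\Xi=1+|U|_*+|V|_*,\qquad\Xi_P=\Xi+|PU|_*+|PV|_*,\qquad B_P=\sum_aP_{aa}\big(y_{i(a)}^4+y_{i'(a)}^4\big).$$

**Lemma 2.** *There is an event $\Omega_0$, not depending on the allocation, with $P(\Omega_0^c)\le C/(Mm)$ and the following property. For each allocation, on $\Omega_0$ apart from a set of probability at most $C(Mm)^{-3}$,*

$$
\begin{aligned}
\|\widehat G_{\mathbf P}-\bar G_{\mathbf P}\|_\infty\le C\Big\{&\|E_H\|_\infty+\sum_{k\le K}(2^{-k/4}+\sigma_k)\|E_{P_k}\|_{1/4}\\
&+\sum_{k\le K}\sigma_k\Xi_{P_k}^2+\frac1{Mm}\Big(\Lambda\sum_{k\le K}4^kB_{P_k}\Big)^{1/2}\Big\}.
\end{aligned} \tag{A.5}
$$

*Proof.* We may assume that $Mm$ is large.

*Step 1: the event.* Let $\Omega_0$ be the event that $|\epsilon_{ij}|\le\tau$ at all paired locations and that $\|\widehat\Gamma_I-\Gamma_I\|\le C\sigma_k$ for all intervals of all levels $k\le K_{\beta_0}$. By Markov's inequality of order $2r_0$, the first requirement fails with probability at most $C/(Mm)$.

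Each entry of $\widehat\Gamma_I$ averages at least $Mm$ independent variables with bound $2^k$ and variance at most $C2^k$. Bernstein's inequality and a union bound handle the second requirement.

Replace each error by $\epsilon_{ij}1\{|\epsilon_{ij}|\le\tau\}$. This changes nothing on $\Omega_0$. The common mean of the new errors is bounded, and we absorb it into $\mu$.

*Step 2: decomposition.* Condition on all the curves. The observations, labeled $o=(i,j)$, are now independent. Put

$$z_o^k(s)=W_k(s,T_o)Y_o-S_kX_i(s).$$

These variables are centered. The size and support of $W_k$ give

$$|z_o^k(s)|\le C2^k\tau\Xi,\qquad|E\{z_o^k(s)z_o^{k'}(s)\mid X\}|\le Cy_i^22^{k\wedge k'}. \tag{A.6}$$

Let $\widetilde G_k$ be the $k$th summand of (3.1), including the factor $1/M$, with $W_k$ in place of $\widehat W_k$. Let $Q^k_{oo'}$ be its weight on the pair of observations $(o,o')$. For locations $i(a)$ and $i'(b)$, the corresponding $m\times m$ block of $Q^k$ is

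$$\frac{(P_k)_{ab}}M\Big\{\frac{\mathbf 1\mathbf 1^T}{m^2}-1\{i(a)=i'(b)\}\frac{I_m-\mathbf 1\mathbf 1^T/m}{m(m-1)}\Big\}.$$

All other blocks are zero. The maps $a\mapsto i(a)$ and $b\mapsto i'(b)$ are injective, and the second term is block diagonal. Hence $\|Q^k\|_{\rm op}\le2/(Mm)$.

Each block has row and column sums $(P_k)_{ab}/(Mm)$. Using $P_k\mathbf 1=0$, we obtain

$$\widetilde G_k=S_k^{(2)}(F_{P_k}+E_{P_k})+\mathcal L_k+\mathcal Q_k, \tag{A.7}$$

where $\mathcal Q_k(s,t)=\sum_{o\ne o'}Q^k_{oo'}z_o^k(s)z_{o'}^k(t)$ and

$$\mathcal L_k(s,t)=\frac1{Mm}\sum_{a,j}\big\{z^k_{i(a)j}(s)\,S_k(P_kV)_a(t)+S_k(P_kU)_a(s)\,z^k_{i'(a)j}(t)\big\}.$$

By (A.2),
$$\Big\|\sum_kS_k^{(2)}E_{P_k}\Big\|_\infty\le\|E_H\|_\infty+C\sum_k2^{-k/4}\|E_{P_k}\|_{1/4}.$$

The functions $\mathcal L_k$ and $\mathcal Q_k$, and their sums, are polynomials of fixed degree on each square of level $K$. Their suprema are therefore at most a constant times their maxima over $(p+1)^24^K\le CMm$ fixed points. It suffices to bound them pointwise with failure probability $C(Mm)^{-5}$.

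*Step 3: linear terms.* Each half of $\mathcal L_k(s,t)$ is a sum of independent centered variables bounded by $C2^k\tau^2\Xi_{P_k}^2/(Mm)$. By (A.6) and the Cauchy–Schwarz inequality, its variance is at most $C2^k\Xi_{P_k}^4/(Mm)$. Bernstein's inequality and (A.4) give $\|\mathcal L_k\|_\infty\le C\sigma_k\Xi_{P_k}^2$.

*Step 4: quadratic terms.* We use the inequality of Giné, Latała and Zinn (2000), combined with the decoupling theorem of de la Peña and Montgomery-Smith (1995). Let $Z_o$ be independent, and let $h_{oo'}$ be bounded kernels that are centered in each argument. With probability at least $1-Ce^{-z}$,

$$\Big|\sum_{o\ne o'}h_{oo'}(Z_o,Z_{o'})\Big|\le C\big(A_1z^{1/2}+A_2z+A_3z^{3/2}+A_4z^2\big).$$

The four quantities are defined as follows.

- $A_1^2=\sum Eh_{oo'}^2$.
- $A_2$ is the supremum of $\sum E\{h_{oo'}\varphi_o(Z_o)\varphi'_{o'}(Z_{o'})\}$ subject to $\sum E\varphi_o^2\le1$ and $\sum E\varphi_o'^2\le1$.
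- $A_3^2$ is the larger of $\sup_{o',x}\sum_oEh_{oo'}^2(Z_o,x)$ and $\sup_{o,x}\sum_{o'}Eh_{oo'}^2(x,Z_{o'})$.
- $A_4=\max\|h_{oo'}\|_\infty$.

Take $h_{oo'}=\sum_kQ^k_{oo'}z_o^k(s)z_{o'}^k(t)$. The entries, row norms and column norms of a matrix are bounded by its operator norm. The triangle inequality in $k$ and (A.6) thus give

$$\max(A_2,A_3,A_4)\le C\sum_k\|Q^k\|_{\rm op}4^k\tau^2\Xi^2\le C\tau^2\Xi^24^K/(Mm).$$

For $A_1$, use (A.6) and $4^{k\wedge k'}=2^k2^{k'}2^{-|k-k'|}$ to get

$$
\begin{aligned}
A_1^2&\le C\sum_k4^k\sum_{o,o'}(Q^k_{oo'})^2y_i^2y_{i'}^2\\
&\le\frac C{(Mm)^2}\sum_k4^k\sum_{a,b}(P_k)_{ab}^2\,y_{i(a)}^2y_{i'(b)}^2\le\frac C{(Mm)^2}\sum_k4^kB_{P_k}.
\end{aligned}
$$

The last step uses $\sum_b(P_k)_{ab}^2=(P_k)_{aa}$. With $z=5\Lambda$ and (A.4),

$$\Big\|\sum_k\mathcal Q_k\Big\|_\infty\le C\sigma_K\Xi^2+\frac C{Mm}\Big(\Lambda\sum_k4^kB_{P_k}\Big)^{1/2}.$$

The same argument gives this bound for each single $\mathcal Q_k$.

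*Step 5: the empirical Gram matrices.* On a square $I\times I'$ of level $k$, we have $\widetilde G_k=b_I^T\Gamma_I^{-1}Z\,\Gamma_{I'}^{-1}b_{I'}$ for some matrix $Z$. Equivalence of norms on polynomials gives $\|Z\|\le C\|\widetilde G_k\|_\infty$.

The summand of (3.1) has the same form, with $\widehat\Gamma$ in place of $\Gamma$. On $\Omega_0$ we have $\|\widehat\Gamma_I^{-1}-\Gamma_I^{-1}\|\le C\sigma_k$. Therefore (A.7) and (A.1) give

$$\Big\|\widehat G_{\mathbf P}-\sum_k\widetilde G_k\Big\|_\infty\le C\sum_k\sigma_k\big(1+\|E_{P_k}\|_\infty+\|\mathcal L_k\|_\infty+\|\mathcal Q_k\|_\infty\big).$$

Steps 2–4 and (A.4) now yield (A.5). ∎

*Proof of Theorem 1.* The projections of Section 3.1 commute with $HRH$, so $(P_kRP_k)_{aa}\le(HRH)_{aa}\le4$. Lemma 1 then gives $\|\Xi_{P_k}\|_{L^{2r}}\le C$ and $\|B_{P_k}\|_{L^r}\le C\operatorname{tr}P_k$. Applying its second claim to single projections, we find that the right side of (A.5) has $L^r$ norm at most

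$$C\Big\{\varepsilon_0+\varepsilon_1+\frac1{Mm}\Big(\Lambda\sum_k4^k\operatorname{tr}P_k\Big)^{1/2}\Big\}. \tag{A.8}$$

The definitions of $k(\lambda)$ and $\gamma$ imply

$$
\begin{gathered}
2^{-k(\lambda)\beta}\le\varepsilon_1+\gamma^\beta\lambda^{q-1},\qquad4^{k(\lambda)}\le1+4\gamma^{-2}\lambda^q,\\
\varepsilon_2=\gamma^\beta\mathcal A=\gamma^{-1}\{\Lambda\mathcal A/(Mm^2)\}^{1/2}.
\end{gathered} \tag{A.9}
$$

By interlacing, the eigenvalues of $HRH$ on $\mathbf 1^\perp$ satisfy $\sum\lambda\le M$ and $\sum\lambda^q\le M\mathcal A$. Also $\{\Lambda/(Mm^2)\}^{1/2}\le\varepsilon_1$. So both (A.3) and (A.8) are at most $C\varepsilon(\mathcal S,\mathcal A)$. Markov's inequality completes the proof. ∎

## B Proof of Theorem 2

### B.1 Regular Spectra

The next lemma uses the standard reproducing kernel argument for weighted polynomial inequalities; compare Mastroianni and Totik (2000).

**Lemma 3.** *If $f$ is regular, then $\mathcal S\le C\int g^2$ and $\mathcal A\le C\int g^q$. Moreover, every trigonometric polynomial $\varphi$ with frequencies in $[-2n,2n]^d$ satisfies*
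$$g(\omega)|\varphi(\omega)|^2\le CN\int|\varphi|^2g. \tag{B.1}$$

*Proof.* Let $\chi$ be smooth and even, equal to one on $[-2,2]^d$, and supported in $(-3,3)^d$. Put $\mathcal K(\omega)=\sum_x\chi(x/n)e^{\mathrm i\omega\cdot x}$. Poisson summation gives $|\mathcal K(\omega)|\le C_bN(1+n|\omega|)^{-b}$ for every $b$.

This majorant changes by a bounded factor over distances $1/n$. Averaging it over such distances and applying both parts of (2.2) gives $|\mathcal K|*f\le Cg$. By Parseval's identity,

$$\mathcal S\le\sum_{|x|\le n}\rho(x)^2\le\int|\mathcal K*f|^2\le C\int g^2.$$

Since $\varphi=\mathcal K*\varphi$, the Cauchy–Schwarz inequality gives (B.1), because $\int|\mathcal K(\omega-z)|^2g(\omega)/g(z)\,dz\le CN$.

The identity $\varphi=\mathcal K*\varphi$ remains exact if the integral is replaced by the average over the uniform grid $\mathcal G$ of $(6n)^d$ frequencies. Hence $|\varphi(\omega)|^2\le CN^{-1}\sum_{z\in\mathcal G}|\mathcal K(\omega-z)||\varphi(z)|^2$. Integrating against $f$ gives

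$$\int|\varphi|^2f\le CN^{-1}\sum_{z\in\mathcal G}g(z)|\varphi(z)|^2.$$

So $R$ is dominated by a sum of positive rank-one matrices with traces at most $Cg(z)$. The map $B\mapsto\operatorname{tr}B^q$ is monotone and subadditive on positive semidefinite matrices (McCarthy, 1967). Thus $\operatorname{tr}R^q\le C\sum_{z\in\mathcal G}g(z)^q\le CN\int g^q$. ∎

### B.2 Lower Bounds

We treat both cases together. In case (b), take positive semidefinite kernels with $F_{-\omega}=\overline{F_\omega}$ and $\|F_\omega\|_\beta\le L$, and use (2.1) with the measure $g\,d\omega$. The resulting field is admissible because $g\le f$. Write $e_\omega=e^{-\mathrm i\omega\cdot\Delta}$.

In case (a), let $\omega$ be uniform on $\{1,\dots,N\}$. Let $g(\omega)$ and $\mathbf u_\omega$ be the eigenvalues and orthonormal eigenvectors of $R$, and put $e_\omega=1$. Set $X=\sum_\omega\mathbf u_\omega\sqrt{g(\omega)}Z_\omega$, with independent Gaussian curves $Z_\omega$ of covariance $F_\omega$. If $\|F_\omega\|_\beta\le L$, then (A3) holds.

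In both cases $G_\Delta=\int\bar e_\omega F_\omega g$. For two families $F$ and $F'$, Parseval's identity shows that the covariances between locations satisfy

$$\sum_{i,i'}\|G_{ii'}-G'_{ii'}\|_{L^2}^2\le N\int\|F_\omega-F'_\omega\|_{L^2}^2\,g^2. \tag{B.2}$$

We use two standard criteria (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose the targets are pairwise at least $2s$ apart. Then every estimator has error at least $s$, with probability at least an absolute constant under one of the laws, in either of these situations:

- there are two laws, with Kullback–Leibler divergence at most one;
- there are laws $P_0,\dots,P_{n_0}$, $n_0\ge2$, with $\mathrm{KL}(P_a,P_0)\le(\log n_0)/16$ for all $a$.

Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Put $u(t)=\psi(4t-1)$ and $v(t)=\psi(4t-3)$. Below, $\delta$ is a sufficiently small constant. It suffices to treat the three terms of $\varepsilon^*$ separately, and $\varepsilon_0,\varepsilon_1,\varepsilon_2$ now denote those terms.

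*First term.* Let $X_x=\delta(\xi_{x-\Delta}u+\xi_xv)$. The scalar Gaussian field $\xi$ has spectrum either $g$ or $g(1-\theta)$, where $\theta=\delta g/(N\int g^2)^{1/2}$.

We have $\sup g^2\le CN\int g^2$, trivially in (a) and by (2.2) in (b). So $0\le\theta\le1/2$, and both fields are admissible. Their targets differ at $(1/4,3/4)$ by $\delta^2\int g\theta\ge c\varepsilon_0$.

The divergence between the laws of the data is at most that between the laws of $\xi$. In (a) the latter is at most $N\int\theta^2=\delta^2$.

In (b), whiten the vector $(\xi_x)_{|x|\le2n}$ under the first law. The two covariance matrices become $I$ and $I-\Theta$, where $\Theta_{jk}=\int\theta\varphi_j\bar\varphi_kg$. Here the $\varphi_j$ form an orthonormal basis, in $L^2(g)$, of the polynomials in Lemma 3. Since $0\preceq\Theta\preceq I/2$,

$$\mathrm{KL}\le\|\Theta\|_F^2\le\int\theta^2g\sum_j|\varphi_j|^2\le CN\int\theta^2=C\delta^2.$$

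The second inequality is Bessel's. The third follows from (B.1), because $\sum_j|\varphi_j(\omega)|^2$ is the maximum of $|\varphi(\omega)|^2$ over the unit ball. The first criterion applies.

*Second term.* Put $n_0=\lceil(Mm/\Lambda)^{1/(2\beta+1)}\rceil$, $\bar h=1/(8n_0)$ and $s_a=(4a-2)\bar h$. Let $\xi$ have spectrum $g$. Under $P_0$ take $X_x=\delta\xi_xv$. Under $P_a$ add $\delta\bar h^\beta\xi_{x-\Delta}\psi((t-s_a)/\bar h)$.

These fields are admissible. Evaluation at the points $(s_a,3/4)$ separates their targets by $\delta^2\bar h^\beta\int g\ge c\varepsilon_1$. Revealing $\xi$ can only increase the divergence, and it reduces the problem to a Gaussian shift. Hence

$$\mathrm{KL}(P_a,P_0)\le C\delta^2Nm\bar h^{2\beta+1}\le C\delta^2\Lambda.$$

Since $\log n_0\ge c\Lambda$, the second criterion applies.

*Third term.* Now take $n_0=\lceil(Mm)^{1/(8\beta+4)}\rceil$, and define $\bar h$ and $s_a$ from it as before. Put $t_a=s_a+1/2$. Define $\gamma$ with $\int g^q$ in place of $\mathcal A$. Let $h(\omega)=\gamma g(\omega)^{-1/(\beta+2)}$ and $B=\{h\le\bar h\}$.

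Interpreting $gh^\beta$ as zero where $g=0$, we have

$$\int gh^\beta=\varepsilon_2,\qquad\int_{B^c}gh^\beta=\gamma^{\beta+2}\int_{B^c}h^{-2}\le\gamma^{\beta+2}\bar h^{-2}.$$

If the second integral exceeds $\varepsilon_2/2$, multiplying by $\varepsilon_2=\gamma^\beta\int g^q$ gives $\varepsilon_2^2\le2\Lambda/(Mm^2\bar h^2)\le C\varepsilon_1^2$. The previous lower bound then suffices. So assume that $\int_Bgh^\beta\ge\varepsilon_2/2$.

For $\omega\in B$, let $u_a=\psi((\cdot-s_a)/h(\omega))$ and $v_a=\psi((\cdot-t_a)/h(\omega))$. Define

$$
\begin{aligned}
F^0_\omega&=\delta h^\beta\sum_b(u_b\otimes u_b+v_b\otimes v_b),\\
F^a_\omega&=F^0_\omega+\delta h^\beta(e_\omega u_a\otimes v_a+\bar e_\omega v_a\otimes u_a),
\end{aligned}
$$

and set all kernels to zero outside $B$.

The terms with index $a$ combine into $(e_\omega u_a+v_a)\otimes\overline{(e_\omega u_a+v_a)}$, so the kernels are positive semidefinite. The bumps have disjoint supports, so the Hölder norms are at most $C\delta\le L$. Evaluation at the points $(s_a,t_a)$ separates the targets by $\delta\int_Bgh^\beta\ge\delta\varepsilon_2/2$.

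Given the times, the data have covariance matrices $\Sigma_a\succeq I$. With $D=\Sigma_a-\Sigma_0$, the symmetrized conditional divergence equals
$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}D\Sigma_a^{-1}D)\le\tfrac12\|D\|_F^2.$$
The diagonal of $D$ vanishes because $u_av_a=0$. Every other entry is evaluated at two independent uniform times. By (B.2),

$$\mathrm{KL}(P_a,P_0)\le C\delta^2Nm^2\int_Bg^2h^{2\beta+2}\le C\delta^2Nm^2\gamma^{2\beta+2}\int g^q\le C\delta^2\Lambda.$$

The second criterion applies again. Together with Lemma 3, this proves Theorem 2. ∎

## C Proof of Theorem 3

*Step 1: the spatial projections.* A cell of level $l$ has at least $cN2^{-ld}$ points and diameter at most $n2^{-l}$.

On a discrete interval, the maximum of a polynomial of fixed degree is at most $C$ times its root mean square. For long intervals this follows by Riemann approximation, and for bounded lengths it is immediate. Taking tensor products, the polynomial projection on a cell has entries at most $C$ divided by the number of points in the cell.

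This bound, Jensen's inequality and Taylor's theorem give, for $\mathbf e_\omega=(e^{\mathrm i\omega\cdot x_{i(a)}})_a$,

$$
\begin{gathered}
(\Pi_l)_{aa}\le Cw_l,\qquad|\Pi_lZ|_*\le C|Z|_*,\\
\|(H-\Pi_l)\mathbf e_\omega\|_2^2\le CM\min\{1,(n|\omega|2^{-l})^{2p'}\}.
\end{gathered} \tag{C.1}
$$

*Step 2: a bound for all profiles.* Profiles are monotone, so every nonzero $P_k$ equals $\Pi_l-\Pi_{l'}$ for some $l'<l$ with $k_l=k$. By (C.1), $\Xi_{P_k}\le C\Xi$ and $B_{P_k}\le C2^{ld}\Xi^4$.

There are at most $2^{J+K_{\beta_0}+1}\le C(Mm)^2$ profiles. Lemma 2 therefore shows that, with probability at least $1-C/(Mm)$,

$$\|\widehat G_{\mathbf k}-\bar G_{\mathbf k}\|_\infty\le C\Xi^2v(\mathbf k)+C\max_l\|E_{\Pi_l}\|_{1/4}\quad\text{for all }\mathbf k.$$

By Lemma 1 and Markov's inequality, outside a further event of probability $C\kappa^{-r}$, the right side is at most $\kappa v(\mathbf k)+\kappa\varepsilon_0$ for all $\mathbf k$. We work on the remaining event.

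*Step 3: selection.* We have $\bar G_{\mathbf k}=\sum_lS^{(2)}_{k_l}F_{D_l}$. Put $b(\mathbf k)=CM^{-1}\sum_l2^{-k_l\beta}\operatorname{tr}(D_lR)$ with $C$ large. By (A.1)–(A.3),

$$\|\bar G_{\mathbf k}-G_\Delta\|_\infty\le b(\mathbf k)+L\varepsilon_0,\qquad\|\bar G_{\mathbf k\wedge\mathbf k'}-\bar G_{\mathbf k'}\|_\infty\le b(\mathbf k).$$

In the second bound, only levels with $k_l<k'_l$ contribute. Since $v(\mathbf k\wedge\mathbf k')\le v(\mathbf k')$, it follows that $\widehat b(\mathbf k)\le b(\mathbf k)+2\kappa\varepsilon_0$.

Comparing both estimators with $\widehat G_{\mathbf k\wedge\widehat{\mathbf k}}$ gives

$$\|\widehat G_{\widehat{\mathbf k}}-\widehat G_{\mathbf k}\|_\infty\le\widehat b(\mathbf k)+2\kappa v(\widehat{\mathbf k})+\widehat b(\widehat{\mathbf k})+2\kappa v(\mathbf k)\le2\widehat b(\mathbf k)+4\kappa v(\mathbf k).$$

Therefore

$$\|\widehat G^{\rm ad}-G_\Delta\|_\infty\le C\kappa\Big[\varepsilon_0+\min_{\mathbf k}\{b(\mathbf k)+v(\mathbf k)\}\Big]. \tag{C.2}$$

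*Step 4: a good profile.* Put

$$\lambda_l=w_l^{-1}\sum_{l'}\Phi(O_{l'})\min\{1,4^{p'(l'-l)}\}.$$

This sequence is decreasing. Since $R=\int\mathbf e_\omega\mathbf e_\omega^*\,d\Phi$ and $D_l\preceq H-\Pi_{l-1}$, (C.1) gives $\operatorname{tr}(D_lR)\le CMw_l\lambda_l$ for $l\ge1$. The same bound holds for $l=0$, because $w_0\lambda_0=1$.

Subadditivity of $x\mapsto x^q$ gives

$$\sum_lw_l\lambda_l^q\le\sum_{l'}\Phi(O_{l'})^q\sum_lw_l^{1-q}\min\{1,4^{p'q(l'-l)}\}\le C\mathcal A^\circ.$$

The inner sum decays geometrically on both sides of $l'$, because $d(1-q)\ge d/3$ and $2p'q-d(1-q)\ge d$.

Take $k_l=k(\lambda_l)$ from (3.2), with $\mathcal A^\circ$ in place of $\mathcal A$. This is a profile. Using (A.9), $\sum_l\operatorname{tr}(D_lR)\le M$ and $\sum_lw_l\le C$, we obtain $b(\mathbf k)+v(\mathbf k)\le C\varepsilon(\mathcal S,\mathcal A^\circ)$. With (C.2), this proves the first claim.

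*Step 5: decreasing spectra.* Cover $O_l$ by at most $C2^{ld}$ cubes of radius $1/n$ centered in $O_l$. By (2.2), $\Phi(O_l)\le Cw_l\sup_{O_l}g$.

Put $l_-=\max(l-1,0)$. If $f$ is decreasing, then $\sup_{O_l}g\le C\inf_{O_{l_-}}g$; for $l=0$ this follows from (2.2). The set $O_{l_-}$ has measure at least $cw_l$. Hence

$$w_l^{1-q}\Phi(O_l)^q\le C\int_{O_{l_-}}g^q.$$

Summing over $l$ gives $\mathcal A^\circ\le C\int g^q$. Theorem 2(b) then shows that the rate is minimax. ∎
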